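# Hardness of Learning Convex ReLU Networks via Lossy Gaussian Inputs, with Application to Convex Sets and Log-Concave Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A one-hidden-layer ReLU network with nonnegative output weights computes a convex function. Without biases, such networks can be learned from Gaussian inputs in polynomial time, and the known lower bounds for Gaussian inputs rely on weights of opposite signs. We show that biases alone make the problem hard. Under the learning with errors (LWE) assumption with polynomial modulus, no polynomial-time algorithm, proper or improper, learns an average of $\widetilde O(d^{3/2})$ biased ReLUs on $\mathbb R^d$ to error $d^{-2}$. This holds even when the weights of both layers are nonnegative and the label noise is an arbitrarily small inverse polynomial. Under subexponential LWE, the time needed for error $\varepsilon$ is exponential in a power of $1/\varepsilon$. We match this form with an algorithm that runs in time $\mathrm{poly}(d)\exp(\widetilde O(\varepsilon^{-4/3}))$ at every width. As applications, we prove hardness for bias-free input-convex networks with two hidden layers, for convex sets described by small linear programs, and for strongly log-concave densities with succinct potentials.

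**Keywords:** ReLU networks, input-convex networks, Gaussian inputs, learning with errors, computational hardness.

## 1. Introduction

Let $\rho(t)=\max\{t,0\}$, and consider a network of width $k$ on $\mathbb R^d$,

$$
f(x)=a_0+\sum_{j=1}^k a_j\,\rho(\langle w_j,x\rangle+b_j),\qquad a_1,\dots,a_k\ge0,\quad \sum_{j=1}^ka_j\le1,\quad \|w_j\|\le1. \tag{1}
$$

The sign constraint makes $f$ convex, and the other two constraints make it $1$-Lipschitz. A learner receives independent examples

$$
x_\ell\sim\mathcal N(0,I_d),\qquad y_\ell=f(x_\ell)+\sigma\xi_\ell,\qquad \ell=1,\dots,N, \tag{2}
$$

where the $\xi_\ell$ are independent standard normal variables. Its task is to output a function within distance $\varepsilon$ of $f$ in Gaussian $L^2$.

Positivity of the output weights is a basic condition under which networks can be learned with no separation or rank assumption. When every $b_j$ is zero, a sequence of works [10, 8, 9] has led to algorithms that run in time $\mathrm{poly}(d,k,1/\varepsilon)$ [7, 21]. The known hard instances, on the other hand, are nonconvex and depend on cancellation between neurons [10, 20, 15]. This leaves open whether convex networks are tractable in general, and in particular whether the full model (1) is. We answer in the negative under a standard cryptographic assumption. Polynomial-time learnability fails once biases are allowed. It also fails without biases once a second convex layer is allowed.

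We write $\gamma$ for the standard Gaussian measure, and $\varphi$ and $\Phi$ for the univariate normal density and distribution function. The norm of $L^2(\mu)$ is $\|\cdot\|_\mu$, the torus is $\mathbb T=\mathbb R/\mathbb Z$, and $\mathrm{TV}$ denotes total variation distance.

### 1.1. Statistical and computational assumptions

**Learners:** A learner may be randomized and may output any program $h:\mathbb R^d\to\mathbb R$. It *runs in time* $\tau$ if both training and one evaluation of $h$ take time at most $\tau$. In particular, $N\le\tau$. Our reductions stop any computation that exceeds this bound and use the value zero.

**Noise:** A learner can add noise to its own labels, so hardness at one noise level implies hardness at all larger levels. We allow $\sigma=d^{-c}$ for every constant $c$. Section 4 also treats noise-free labels of finite precision. Our lower bounds do not cover exact real-valued labels.

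**Learning with errors:** Draw $A\in\mathbb Z_q^{d\times n}$ and $\zeta\in\mathbb Z_q^n$ uniformly, and draw $e\sim\mathcal N(0,\alpha^2I_d)$. The problem $\mathrm{LWE}(n,d,q,\alpha)$ is to distinguish $(A,u)$ with

$$
u=A\zeta/q+e \pmod 1 \tag{3}
$$

from $(A,u)$ with $u$ uniform on $\mathbb T^d$ and independent of $A$. The *advantage* of an algorithm is the difference between its acceptance probabilities in the two cases. We use two standard forms of the hardness assumption.

- **(P)** For every integer $c\ge1$, no polynomial-time algorithm has inverse-polynomial advantage on $\mathrm{LWE}(n,n^2,n^{c+1},n^{-c})$ for all large $n$.
- **(S)** There is a $\kappa\in(0,1)$ such that, with $\alpha=2^{-\lceil n^\kappa\rceil}$, no algorithm running in time $2^{n^\kappa}$ has advantage $2^{-n^\kappa}$ on $\mathrm{LWE}(n,n^2,n/\alpha,\alpha)$ for all large $n$.

Assumption (P) holds unless a polynomial-time quantum algorithm solves the worst-case gap shortest vector problem within some polynomial factor [19, 17].

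**Precision:** We describe the reductions in exact arithmetic. A learner running in time $\tau$ reads at most $\tau$ bits of each number. Carrying polynomially many bits in $\tau$ and the size of the instance therefore changes its view negligibly in total variation.

## 2. The hard networks and the main results

Fix integers $d\ge256$ and $s\ge1$, and set

$$
m=\lceil16d\log_2d\rceil,\qquad J=\lceil s^2\sqrt d\,\rceil,\qquad k=m(2J+1),\qquad Z=ks\sqrt d .
$$

Note that $m+1\le d^2$. Let $\Lambda(t)=\sum_{j=-J}^J\rho(t+j)$. For a matrix $V\in\{0,1\}^{m\times d}$ with rows $v_1,\dots,v_m$, define

$$
f_V(x)=\frac1Z\sum_{i=1}^m\Lambda(s\langle v_i,x\rangle)
=\frac1k\sum_{i=1}^m\sum_{j=-J}^J\rho\Big(\frac{\langle v_i,x\rangle}{\sqrt d}+\frac{j}{s\sqrt d}\Big). \tag{4}
$$

This is a network of the form (1). All its weights are nonnegative, and its biases have magnitude at most $s+1$.

To see what $f_V$ hides, let $\{t\}$ be the fractional part of $t$, and put $\psi(t)=\frac12\{t\}(1-\{t\})$. The function $\psi$ is $1$-periodic and $\frac12$-Lipschitz, and takes values in $[0,\frac18]$. Lemma 2 in the appendix shows that

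$$
\Lambda(t)=\tfrac12(t+J)(t+J+1)+\psi(t)\qquad\text{for }|t|\le J. \tag{5}
$$

Let $G=V^{\mathsf T}V$. Since $V$ is binary, $\sum_iv_i$ is the diagonal of $G$. Hence, whenever $\max_i|s\langle v_i,x\rangle|\le J$, we have

$$
Zf_V(x)=Q_G(x)+R_V(x), \tag{6}
$$

where

$$
Q_G(x)=\frac{s^2}2x^{\mathsf T}Gx+\frac{(2J+1)s}2\langle\operatorname{diag}G,x\rangle+\frac{mJ(J+1)}2,
\qquad
R_V(x)=\sum_{i=1}^m\psi(s\langle v_i,x\rangle).
$$

The quadratic $Q_G$ supplies the convexity, and we give it to the learner for free. It reveals $O(d^2\log d)$ bits, whereas $V$ has $md$ bits. The remaining information lies in the periodic term $R_V$.

We will replace the Gaussian inputs by computationally indistinguishable ones, on which $R_V$ is determined, up to a tiny error, by $VA\bmod q$. The pair $(G,\,VA\bmod q)$ is too short to identify even half of the rows of $V$. A learner trained on these inputs must therefore fail. If it succeeds on Gaussian inputs, it distinguishes the two input distributions.

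**Theorem 1.** *Let $V$ be uniform on $\{0,1\}^{m\times d}$. Call a learner successful if, given $G$ and examples (2) of $f_V$, it achieves $\|h-f_V\|_\gamma\le d^{-2}$ with probability at least $1/2$ for all large $d$.*

1. *Assume (P), and take $s=\lceil\ln d\rceil$, so that $k=O(d^{3/2}\log^3d)$. For every constant $c>0$, no polynomial-time learner is successful at noise level $\sigma=d^{-c}$.*
2. *Assume (S), and take $\beta=\kappa/4$ and $s=\lceil2d^{\beta/2}\rceil$, so that $k=o(d^2)$. No learner running in time $2^{d^\beta}$ is successful at noise level $\sigma=2^{-d^\beta}$.*

*Proof.* We apply Proposition 1 below with $d=n^2$. In both cases $s=O(d^{1/8})$. Hence the accuracy required by the proposition satisfies

$$
\frac{\sqrt m}{256Z}=\Theta\Big(\frac1{\sqrt m\,d\,s^3}\Big)\ge d^{-2}
$$

for large $d$. In both cases we also have $s^2\ge2\ln(Nd^6)$ for large $d$.

In the first case, $N$ and $1/\sigma$ are polynomial in $n$. Choose an integer $c'$ with $\alpha=n^{-c'}\le\sigma/(100N)$, and let $q=n^{c'+1}$. Then $8n\log_2q\le d$ for large $n$, and the resulting distinguisher contradicts (P).

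In the second case, $N$ and $1/\sigma$ are at most $2^{n^{\kappa/2}}$. The parameters in (S) satisfy $\alpha\le\sigma/(100N)$ and $8n\log_2q=O(n^{1+\kappa})\le d$ for large $n$. The distinguisher has running time $2^{O(n^{\kappa/2})}$ and advantage $2^{-O(n^{\kappa/2})}$, which contradicts (S). ∎

There are only $2^{md}$ networks of the form (4), so polynomially many examples suffice when time is unlimited. The obstacle is computational.

The second part of Theorem 1 excludes running time $\mathrm{poly}(d,k)\exp(\varepsilon^{-\beta/3})$. The next theorem shows that this bound has the right form. We do not determine the optimal power of $1/\varepsilon$.

**Theorem 2.** *For $\sigma\le1$ and $\varepsilon\le1/2$, there is a learner with running time*

$$
\mathrm{poly}(d)\cdot\exp\big(O(\varepsilon^{-4/3}\log(1/\varepsilon))\big)
$$

*that achieves $\|h-f\|_\gamma\le\varepsilon$ with probability at least $2/3$ for every network (1), regardless of its width.*

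The reduction behind Theorem 1 is as follows.

**Proposition 1.** *Suppose that*

$$
d\ge\max\{256,\ 8n\log_2q\},\qquad s^2\ge2\ln(Nd^6),\qquad \alpha\le\frac{\sigma}{100N}.
$$

*Suppose also that a learner running in time $\tau$, given $G$ and $N$ examples of $f_V$ for uniform $V$, achieves $\|h-f_V\|_\gamma\le\sqrt m/(256Z)$ with probability at least $1/2$. Then $\mathrm{LWE}(n,d,q,\alpha)$ can be solved with advantage at least $1/(3N)$ in time $\mathrm{poly}(\tau,d,s,\log(1/\alpha))$.*

Its proof uses the fact that one function can approximate only a small fraction of the terms $R_V$.

**Lemma 1.** *Let $\nu$ be a distribution on $\mathbb R^d$ under which $sx\bmod1$ is uniform on $\mathbb T^d$, and let $\theta=m/5760$. For every measurable $g:\mathbb R^d\to\mathbb R$, the set*

$$
\mathcal B(g)=\{V\in\{0,1\}^{m\times d}:\ \|g-R_V\|_\nu^2\le\theta\}
$$

*has at most $2^{5dm/8}$ elements.*

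### 2.1. Related work

For bias-free positive networks, Diakonikolas, Kane, Kontonis and Zarifis [10] obtained running time $\mathrm{poly}(d/\varepsilon)+(k/\varepsilon)^{O(k^2)}$. Diakonikolas and Kane improved this to quasi-polynomial time [8], and to $\mathrm{poly}(d,k)\,2^{\mathrm{poly}(1/\varepsilon)}$ [9]. Fully polynomial algorithms were given by Diakonikolas, Diakonikolas, Wang and Zarifis [7] and by Zheng [21]. Awasthi, Tang and Vijayaraghavan [3] allow biases, but require nondegenerate weight vectors, which excludes the repeated directions in (4). The spectral step in our Theorem 2 comes from [10]. Our analysis of it allows biases and does not depend on the width.

The closest lower bounds are those of Song, Zadik and Bruna [20] and of Li, Zadik and Zampetakis [15]. They prove hardness for one-hidden-layer networks with signed weights and small label noise, by representing a periodic function of one hidden direction and reducing from continuous LWE [4]. We share their use of periodic functions. Noise-free hardness is known for signed networks with two hidden layers [6, 5]; see also [18] for inputs from a finite domain. To our knowledge, no superpolynomial lower bound was known for convex networks of polynomial size under the model (2).

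Adding a quadratic to make a function convex is a classical device in the theory of differences of convex functions [13]. Applied to a single hidden direction $v$, however, it exposes $vv^{\mathsf T}$ through the average Hessian. With many directions, a hybrid argument that treats one row at a time also fails, because $G$ and the other rows determine the remaining row. We instead treat all rows at once, using the lossy mode of LWE developed by Goldwasser, Kalai, Peikert and Vaikuntanathan [11] and by Alwen, Krenn, Pietrzak and Wichs [1]. The conversion of uniform torus samples into Gaussian samples is used in the same way by Gupte, Vafa and Vaikuntanathan [12].

## 3. Main proofs

In our reduction the LWE secret is not a parameter of the network. The distinguisher chooses $V$ itself and uses its challenge only to generate inputs. It can therefore compute all labels and check the learner's answer. The analysis of the lossy case is then a counting argument, in which revealing $G$ costs only the number of bits in $G$.

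### 3.1. A lossiness proof of Proposition 1

For $u\in\mathbb T^d$, let $\mathrm{Lift}(u)$ be a standard Gaussian vector $x$ conditioned on $sx\equiv u\pmod1$. Its coordinates are independent, and the $i$th equals $(u_i+j)/s$ with probability proportional to $\varphi((u_i+j)/s)$, for $j\in\mathbb Z$. Let $\nu$ be the law of $\mathrm{Lift}(u)$ for uniform $u$. This distribution satisfies the hypothesis of Lemma 1.

Lemma 3 gives $\mathrm{TV}(\nu,\gamma)\le2de^{-2\pi^2s^2}$. The variable $s\langle v_i,x\rangle$ has variance at most $s^2d$ under $\gamma$, so (6) fails with $\gamma$-probability at most $2me^{-s^2/2}$. Thus, for every $V$,

$$
\mathrm{TV}(\nu,\gamma)+\gamma\big(\text{(6) fails}\big)\le\eta:=3me^{-s^2/2}\le\frac3{Nd^4}. \tag{7}
$$

**The test.** Given $u_1,\dots,u_N\in\mathbb T^d$, perform the following steps.

1. Draw $V$ uniformly and compute $G$.
2. Set $x_\ell=\mathrm{Lift}(u_\ell)$ and $y_\ell=\big(Q_G(x_\ell)+R_V(x_\ell)\big)/Z+\sigma\xi_\ell$.
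3. Run the learner on $G$ and these examples to obtain $h$. Let $g$ be the function $Zh-Q_G$ clipped to $[0,m/8]$.
4. Average $(g-R_V)^2$ over $Cm^2$ fresh samples from $\nu$. Accept if the average is at most $\theta/2$.

Both $g$ and $R_V$ take values in $[0,m/8]$. By Hoeffding's inequality, for a large absolute constant $C$, the average in step 4 is within $\theta/4$ of $\|g-R_V\|_\nu^2$ with probability at least $0.99$.

**Uniform inputs.** Suppose the $u_\ell$ are independent and uniform. By (7), for each $V$ the examples are within total variation $N\eta\le0.01$ of genuine examples of $f_V$. The learner therefore attains its stated accuracy with probability at least $0.49$.

Wherever (6) holds, clipping gives $|g-R_V|\le Z|h-f_V|$. Everywhere, $|g-R_V|\le m/8$. Consequently, when the learner is accurate,

$$
\|g-R_V\|_\nu^2\le Z^2\|h-f_V\|_\gamma^2+\frac{\eta m^2}{64}
\le\frac m{65536}+\frac{3m}{64d^2}\le\frac\theta4 .
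$$

The test accepts with probability at least $0.48$.

**Lossy inputs.** Now suppose that $u_\ell=A\zeta_\ell/q+e_\ell\bmod1$, with one common matrix $A$ and independent pairs $(\zeta_\ell,e_\ell)$ as in (3). Put $U=VA\bmod q$. Since $V$ is an integer matrix,

$$
sVx_\ell\equiv U\zeta_\ell/q+Ve_\ell\pmod1 .
$$

Define the idealized labels

$$
y_\ell^0=\frac1Z\Big(Q_G(x_\ell)+\sum_{i=1}^m\psi\big((U\zeta_\ell)_i/q\big)\Big)+\sigma\xi_\ell .
$$

The periodicity and the Lipschitz bound of $\psi$ give

$$
\mathbb E|y_\ell-y_\ell^0|\le\frac1{2Z}\sum_{i=1}^m\mathbb E|\langle v_i,e_\ell\rangle|\le\frac{m\alpha\sqrt d}{2Z}\le\alpha .
$$

Two normal laws with variance $\sigma^2$ and means differing by $\Delta$ are within total variation $|\Delta|/\sigma$. Condition on everything except the $\xi_\ell$, apply this bound to each label, and average. It follows that replacing every $y_\ell$ by $y_\ell^0$ changes the acceptance probability by at most $N\alpha/\sigma\le0.01$.

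Consider the experiment with idealized labels. Fix $A$, all of $\zeta_\ell,e_\ell,x_\ell,\xi_\ell$, and the learner's coins. These are jointly independent of $V$, so $V$ is still uniform. The function $g$ now depends on $V$ only through $(G,U)$; write it as $g_{G,U}$. The number of possible pairs $(G,U)$ is at most

$$
(m+1)^{d^2}q^{mn}\le2^{2d^2\log_2d}\cdot2^{mn\log_2q}\le2^{dm/8}\cdot2^{dm/8}.
$$

By Lemma 1, the union of the sets $\mathcal B(g_{G,U})$ over all these pairs has at most $2^{dm/4+5dm/8}$ elements. Therefore

$$
\mathbb P\big(\|g-R_V\|_\nu^2\le\theta\big)\le2^{-dm/8}\le0.01 .
$$

Outside this event, the test accepts only if the estimate in step 4 is inaccurate. The acceptance probability on lossy inputs is thus at most $0.03$.

**One LWE instance.** Given a challenge $(A,u)$, choose $\ell^*$ uniformly from $\{1,\dots,N\}$. Generate $u_\ell$ from (3) for $\ell<\ell^*$, using the given $A$ and fresh secrets and errors. Set $u_{\ell^*}=u$, draw $u_\ell$ uniformly for $\ell>\ell^*$, and run the test. The differences between consecutive hybrids telescope, so the advantage is at least $(0.48-0.03)/N\ge1/(3N)$. All steps take the claimed time. ∎

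### 3.2. Proof of Lemma 1

Let $u=sx\bmod1$, which is uniform on $\mathbb T^d$. Distinct nonzero binary vectors $v,v'$ are linearly independent. Hence

$$
\mathbb E\exp\big(2\pi\mathrm i\,\langle lv+l'v',u\rangle\big)=0\qquad\text{for all }(l,l')\in\mathbb Z^2\setminus\{0\},
$$

so $\langle v,u\rangle$ and $\langle v',u\rangle$ are independent and uniform modulo $1$. The variables $\psi(\langle v,u\rangle)$ with $v\ne0$ are therefore pairwise independent, each with variance $\frac1{120}-\frac1{144}=\frac1{720}$.

Let $n_V(v)$ count the rows of $V$ equal to $v$. Zero rows contribute nothing to $R_V$, and so

$$
\|R_V-R_{V'}\|_\nu^2\ge\operatorname{Var}(R_V-R_{V'})=\frac1{720}\sum_{v\ne0}\big(n_V(v)-n_{V'}(v)\big)^2. \tag{8}
$$

Suppose $\mathcal B(g)$ is nonempty, and fix $V'\in\mathcal B(g)$. For any $V\in\mathcal B(g)$, the triangle inequality bounds the left side of (8) by $4\theta=m/1440$. Call a row of $V$ *new* if it is nonzero and is not a row of $V'$. The sum in (8) is at least the number of new rows, so there are at most $m/2$ of them.

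There are at most $2^m$ choices for the positions of the new rows, and at most $2^{dm/2}$ choices for their values. Each other row has at most $m+1$ possible values. Since $1+2\log_2d\le d/8$ for $d\ge256$,

$$
|\mathcal B(g)|\le2^m(m+1)^m\,2^{dm/2}\le2^{5dm/8}. \qquad ∎
$$

### 3.3. Proof of Theorem 2

By homogeneity of $\rho$, and after absorbing constant neurons into $a_0$, we may assume that every $w_j$ is a unit vector. Subtract the label of one preliminary example from all later labels, which only changes $a_0$. Labels have variance at most $2$, so with probability at least $0.95$ the shifted labels have mean at most $7$ in magnitude. Gaussian concentration for Lipschitz functions then gives $\mathbb Ey^4=O(1)$.

**Finding a subspace.** Gaussian integration by parts gives

$$
H:=\mathbb E\big[y(xx^{\mathsf T}-I)\big]=\sum_{j=1}^ka_j\varphi(b_j)\,w_jw_j^{\mathsf T}.
$$

Thus $H\succeq0$ and $\operatorname{tr}H\le1$. Set $\lambda=c_0\varepsilon^4$ for a small absolute constant $c_0$. From $O(d^2/\lambda^2)$ examples, the empirical version $\widehat H$ satisfies $\|\widehat H-H\|_{\mathrm F}\le\lambda$ with probability at least $0.95$.

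Let $P$ project onto the span of the eigenvectors of $\widehat H$ with eigenvalue above $2\lambda$, and let $P^\perp=I-P$. Then $\operatorname{rank}P\le1/\lambda$ and $\|P^\perp HP^\perp\|_{\mathrm{op}}\le3\lambda$. Using the trace bound,

$$
\|P^\perp HP^\perp\|_{\mathrm F}\le\sqrt{3\lambda}. \tag{9}
$$

**Approximation.** Expand $\rho(z+b)=\sum_tc_t(b)\,\mathrm{he}_t(z)$ in orthonormal Hermite polynomials. Let $F$ be the part of $f$ of Hermite degree at least $2$. For standard normal $z,z'$ with correlation $\mu$, we have $\mathbb E[\mathrm{he}_t(z)\mathrm{he}_{t'}(z')]=\mu^t\,\mathbf 1\{t=t'\}$ [16, Chapter 11]. Apply this to one Gaussian vector, and then to two Gaussian vectors that share only the component $Px$. The result is

$$
\big\|F-\mathbb E[F\mid Px]\big\|_\gamma^2
=\sum_{i,j}a_ia_j\sum_{t\ge2}c_t(b_i)c_t(b_j)\big(\langle w_i,w_j\rangle^t-\langle Pw_i,Pw_j\rangle^t\big).
$$

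The last factor has magnitude at most $t\,|\langle P^\perp w_i,P^\perp w_j\rangle|$. Lemma 4 gives $\sum_{t\ge2}t\,c_t(b)^2\le2\varphi(b)$. By Cauchy–Schwarz, first over $t$ and then over $(i,j)$,

$$
\big\|F-\mathbb E[F\mid Px]\big\|_\gamma^2
\le2\sum_{i,j}a_ia_j\sqrt{\varphi(b_i)\varphi(b_j)}\,\big|\langle P^\perp w_i,P^\perp w_j\rangle\big|
\le2\|P^\perp HP^\perp\|_{\mathrm F}.
$$

By (9), this is at most $\varepsilon^2/16$ when $c_0$ is small.

Lemma 4 and the triangle inequality also show that the part of $f$ of degree above $D$ has norm $O(D^{-3/4})$. This is at most $\varepsilon/4$ for some $D=O(\varepsilon^{-4/3})$. Conditioning on $Px$ is a contraction and preserves Hermite degree. Hence $f$ is within $\varepsilon/2$ of the space $\mathcal S$ spanned by the affine functions of $x$ and the polynomials of degree at most $D$ in $Px$.

**Estimation.** The space $\mathcal S$ has an orthonormal Hermite basis of size $M\le d+1+(1+1/\lambda)^D$. For each basis element $p$, hypercontractivity gives $\|p\|_{L^4(\gamma)}^2\le3^D$ [16], and hence $\mathbb E[y^2p^2]=O(3^D)$. Estimate all the coefficients $\mathbb E[yp]$ from $O(M3^D/\varepsilon^2)$ fresh examples. By Markov's inequality, the estimated projection of $f$ onto $\mathcal S$ has error at most $\varepsilon/2$ with probability at least $0.95$. Adding back the preliminary label gives $h$. The running time is as stated. ∎

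## 4. Application to other convex models

An input-convex network [2] allows arbitrary connections from the input to each layer, and requires nonnegative weights between layers. With two hidden layers and no biases, it has the form

$$
x\mapsto\sum_ja_j\,\rho\Big(\langle w_j,x\rangle+\sum_lc_{jl}\,\rho(\langle w'_l,x\rangle)\Big),\qquad a_j,c_{jl}\ge0. \tag{10}
$$

**Theorem 3.** *Assume (P). None of the following problems can be solved, with probability $2/3$, in time polynomial in the dimension, the size of the target and $1/\varepsilon$. All targets may be taken to have polynomially bounded parameters.*

1. *Learning a network (1) to $L^2(\gamma)$ error $\varepsilon$ from Gaussian inputs and noise-free labels rounded down to multiples of $d^{-c}$, for any fixed $c$.*
2. *Learning a network (10) to $L^2(\gamma)$ error $\varepsilon$ from examples (2), at any fixed inverse-polynomial noise level.*
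3. *Learning a convex set to Gaussian classification error $\varepsilon$ from exactly labeled Gaussian examples, when the set is a projection of a polyhedron with polynomially many variables and inequalities.*
4. *Given samples from a density proportional to $\exp(-\|x\|^2/2-f(x))$, with $f$ as in (1), producing an efficiently evaluable function within $L^1$ distance $\varepsilon$ of that density.*

For arbitrary convex sets, Klivans, O'Donnell and Servedio [14] proved that $2^{\Omega(\sqrt d)}$ examples are necessary, using sets with exponentially many facets. Part 3 concerns sets with short descriptions, for which polynomially many examples suffice.

In each case we turn a hypothetical learner into a successful learner for part 1 of Theorem 1. Thus $s=\lceil\ln d\rceil$, the matrix $G$ is known, and we may choose $\sigma$ to be as small an inverse polynomial as we need. We will use the bound

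$$
0\le f_V(x)\le\|x\|+s+1. \tag{11}
$$

The additional failure probabilities in each reduction sum to less than $1/6$.

### 4.1. Rounded labels

Let $\delta=d^{-c}$, and suppose the learner uses $N$ examples at accuracy $d^{-2}$. Draw $a_0$ uniformly from $[0,\delta)$, and supply the labels $\delta\lfloor(y_\ell+a_0)/\delta\rfloor$. Each differs from the rounded value of $f_V(x_\ell)+a_0$ with probability at most $\mathbb E|\sigma\xi_\ell|/\delta\le\sigma/\delta$. For $\sigma\le\delta/(100N)$, all the labels are correct for the network $f_V+a_0$ with probability at least $0.99$. Subtracting $a_0$ from the hypothesis proves part 1. ∎

### 4.2. Two hidden layers without biases

The first hidden layer will produce a nearly constant unit that replaces the biases. For an additional input $z\in\mathbb R^{d^3}$, set

$$
r=r(z)=\frac{\sqrt{2\pi}}{d^3}\sum_l\rho(z_l).
$$

For Gaussian $z$, we have $\mathbb Er=1$, and Gaussian concentration gives $\mathbb P(|r-1|>1/d)\le2e^{-d/(4\pi)}$.

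Let $(w_j,b_j)$ enumerate the neurons in (4). Put $\varsigma_j=1$ if $b_j\ge0$ and $\varsigma_j=-1$ otherwise. Then

$$
f'(x,z)=\frac1k\sum_j\rho\big(\varsigma_j\langle w_j,x\rangle+|b_j|\,r(z)\big)
$$

has the form (10). Since $\rho(-t)=\rho(t)-t$,

$$
f'(rx,z)=r\big(f_V(x)-L(x)\big),\qquad L(x)=\frac1k\sum_{j:\,b_j<0}(\langle w_j,x\rangle+b_j).
$$

The affine function $L$ is known, because it depends on $V$ only through $\sum_iv_i=\operatorname{diag}G$.

If $(X,z)$ is standard Gaussian, then on $\{r>0\}$ the pair $(X/r,z)$ has density

$$
W(x,z)=r^d\exp\big((1-r^2)\|x\|^2/2\big)
$$

with respect to the standard Gaussian measure. On the set $\mathcal T=\{|r-1|\le1/d,\ \|x\|^2\le2d\}$, we have $e^{-5}\le W\le e^3$. This set has probability $1-e^{-\Omega(d)}$ under both laws.

Given an example $(x,y)$ of $f_V$, draw a Gaussian $z$ and keep the pair with probability $e^{-3}W\mathbf 1_{\mathcal T}$. A constant fraction of the pairs is kept. For each of them, output the input $(rx,z)$ and the label $r(y-L(x))$. Add independent Gaussian noise to raise the label variance from $r^2\sigma^2$ to the level the learner expects. Each output is within total variation $e^{-\Omega(d)}$ of a genuine example of $f'$.

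Run the learner at accuracy $d^{-3}$ to obtain $h'$. Draw one Gaussian $z_0$, put $r_0=r(z_0)$, and define

$$
h(x)=\mathbf 1_{\mathcal T}(x,z_0)\Big(\frac{h'(r_0x,z_0)}{r_0}+L(x)\Big),
$$

with $h=0$ outside $\mathcal T$. The lower bound on $W$, together with (11), gives

$$
\mathbb E_{z_0}\|h-f_V\|_\gamma^2\le4e^5d^{-6}+e^{-\Omega(d)}.
$$

By Markov's inequality, $\|h-f_V\|_\gamma\le d^{-2}$ with probability $1-o(1)$ over $z_0$. This proves part 2. ∎

### 4.3. Convex sets and log-concave densities

Let $\bar f=f_V/d$. The last two reductions end with the same step. Suppose that $\Theta$ is decreasing on $[0,\infty)$, that $|\Theta'|\ge1/5$ on $[0,1]$, and that we have found a function $\hat p$ with

$$
\mathbb E_{x\sim\gamma}\big|\hat p(x)-\Theta(\bar f(x))\big|=O(d^{-7}). \tag{12}
$$

Clip $\hat p$ to $[\Theta(1),\Theta(0)]$, apply $\Theta^{-1}$, and multiply by $d$ to obtain $h$. Pointwise,

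$$
\big|h/d-\min\{\bar f,1\}\big|\le\min\big\{1,\ 5|\hat p-\Theta(\bar f)|\big\}.
$$

Hence $\|h-\min\{f_V,d\}\|_\gamma^2=O(d^{-5})$. By (11), truncating $f_V$ at $d$ changes it by $e^{-\Omega(d)}$ in $L^2(\gamma)$. Therefore $\|h-f_V\|_\gamma\le d^{-2}$ for large $d$. It remains to establish (12) in each case.

**Convex sets.** Consider the epigraph $K=\{(x,z)\in\mathbb R^{d+1}:\bar f(x)\le z\}$. It is the projection of the polyhedron defined by the $2k+1$ inequalities

$$
p_j\ge0,\qquad p_j\ge\langle w_j,x\rangle+b_j,\qquad \sum_jp_j\le dkz .
$$

Given $(x,y)$, draw $z\sim\mathcal N(0,1)$ and label $(x,z)$ by $\mathbf 1\{y/d\le z\}$. This label is wrong with probability at most $\sigma$. For small enough $\sigma$, all the labels are exact with probability at least $0.99$.

Run the learner at error $d^{-7}$ to obtain $\widehat K$. Draw $d^{14}$ standard normal values $z_l$ once, and let $\hat p(x)$ be the fraction of them with $(x,z_l)\in\widehat K$. With $\Theta(t)=\Phi(-t)$, the left side of (12) has expectation at most $2d^{-7}$ over the $z_l$. Markov's inequality gives (12) with probability at least $0.99$, which proves part 3.

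**Densities.** Let $\varphi_d$ be the density of $\gamma$, and let $p=\varphi_d\,e^{-\bar f}/C_V$ be the target density. By (11) and Jensen's inequality, $C_V\in[1/e,1]$.

Keep each input $x_\ell$ with probability $\min\{1,e^{-y_\ell/d}\}$. This differs from $e^{-\bar f(x_\ell)}$ by at most $\sigma|\xi_\ell|$. For small enough $\sigma$, the whole procedure can therefore be coupled with exact rejection sampling from $p$, with failure probability at most $0.01$.

Run the learner at error $d^{-7}$ to obtain $\tilde p$. The acceptance frequency $\widehat C$ over $d^{14}$ further examples satisfies $|\widehat C-C_V|=O(d^{-7})$ with probability at least $0.99$. For $\hat p=\widehat C\,\tilde p/\varphi_d$,

$$
\mathbb E_\gamma\big|\hat p-e^{-\bar f}\big|\le\widehat C\,\|\tilde p-p\|_{L^1}+|\widehat C-C_V|=O(d^{-7}).
$$

This is (12) with $\Theta(t)=e^{-t}$, which proves part 4. ∎

## Appendix A. Technical lemmas

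### A.1. Lemmas used for Proposition 1

**Lemma 2.** *Identity (5) holds.*

*Proof.* Let $|t|\le J$, and write $u=\{t\}$ and $M=\lfloor t\rfloor+J$. The nonnegative numbers among $t-J,\dots,t+J$ are $u,u+1,\dots,u+M$. Hence

$$
\Lambda(t)=(M+1)u+\tfrac12M(M+1)=\tfrac12(M+u)(M+u+1)+\tfrac12u(1-u).
$$

Since $M+u=t+J$, this is (5). ∎

**Lemma 3.** *For $s\ge1$, the distribution $\nu$ of Section 3.1 satisfies $\mathrm{TV}(\nu,\gamma)\le2de^{-2\pi^2s^2}$.*

*Proof.* Let $z$ be standard normal. By Poisson summation, $sz\bmod1$ has density

$$
1+2\sum_{l\ge1}e^{-2\pi^2s^2l^2}\cos(2\pi lu).
$$

Its total variation distance from the uniform law is at most $\sum_{l\ge1}e^{-2\pi^2s^2l^2}\le2e^{-2\pi^2s^2}$. Applying $\mathrm{Lift}$ to $d$ independent copies of $sz\bmod1$ gives exactly $\gamma$. The claim follows because total variation is subadditive over product measures and cannot increase under $\mathrm{Lift}$. ∎

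### A.2. Lemma used for Theorem 2

**Lemma 4.** *For every $b\in\mathbb R$ and every integer $D\ge2$,*

$$
\sum_{t\ge2}t\,c_t(b)^2\le2\varphi(b),\qquad \sum_{t>D}c_t(b)^2=O(D^{-3/2}),
$$

*with an absolute implied constant.*

*Proof.* The derivative of $\rho(z+b)$ is $\chi(z)=\mathbf 1\{z>-b\}$. Its Hermite coefficient of degree $t-1$ is $\sqrt t\,c_t(b)$. Therefore

$$
\sum_{t\ge2}t\,c_t(b)^2=\operatorname{Var}\chi=\Phi(b)\Phi(-b)\le\tfrac12e^{-b^2/2}\le2\varphi(b).
$$

For the second bound, let $z,z'$ be standard normal with correlation $\mu=1-1/D$. Write $z=z_1+z_2$ and $z'=z_1-z_2$, where $z_1,z_2$ are independent centered normal variables with $\operatorname{Var}z_1\ge1/2$ and $\operatorname{Var}z_2=1/(2D)$. The event $\chi(z)\ne\chi(z')$ requires $|z_1+b|\le|z_2|$, so it has probability $O(D^{-1/2})$. Moreover,

$$
\tfrac12\,\mathbb P\big(\chi(z)\ne\chi(z')\big)=\sum_{t\ge1}t\,c_t(b)^2\,(1-\mu^{t-1})\ge(1-e^{-1})\,D\sum_{t>D}c_t(b)^2 .
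$$

Combining the two estimates proves the claim. ∎
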